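# An elementary proof of the cube root rate for the MLE in deconvolution with decreasing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a compactly supported distribution on $[0,\infty)$ is observed through additive noise whose known density on $[0,\infty)$ is bounded, decreasing and compactly supported. We give a short, self-contained proof that the nonparametric maximum likelihood estimator of the distribution function has mean squared $L_2$-error $O(n^{-2/3})$. The proof needs no entropy bounds, no chaining and no preliminary consistency result.

## 1 Introduction

The data are independent copies $Z_1,\dots,Z_n$ of a sum $X+Y$ of independent nonnegative random variables. The noise $Y$ has a known bounded, decreasing density $g$ with compact support. The distribution function $F_0$ of $X$, whose support is also compact, is estimated by the nonparametric maximum likelihood estimator (MLE) $\hat F_n$.

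Hellinger convergence of the MLE in convolution models has been studied with empirical process methods by van de Geer (1993, 2000) and Majerski (2006). For recent work on pointwise behavior under uniform noise, see Groeneboom and Jongbloed (2025). The result reproved here is due to Donauer, Groeneboom and Jongbloed (2009). Under further conditions on $g$, on $F_0$ and on the support of $\hat F_n$, they obtain the rate $n^{-1/3}$ for the sampling density in the Hellinger metric, and then for $\hat F_n$ in $L_2$.

Their main obstacle is that square roots need not preserve bounded variation where a density is small. They localize by a uniform consistency theorem, decompose the localized class into four classes, and bound the entropy of each. A general rate theorem and a resolvent of $g$ then complete the argument.

Our starting point is that the square roots of all sampling densities in this model do have uniformly bounded variation on any fixed compact interval (Lemma 3). This takes a few lines and makes both the localization and the decomposition unnecessary. The entropy theory can then be replaced by one martingale bound (Lemma 4), and the resolvent by the triangle inequality.

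Several ingredients are borrowed. The passage from the likelihood to the Hellinger distance is a variant of the basic inequality in van de Geer (2000). Martingale bounds for maximal local averages are used in isotonic regression by Zhang (2002) and by Chatterjee, Guntuboyina and Sen (2015). Penalized local averages like those in Lemma 4 appear in the analysis of total variation denoising by Chatterjee (2024), and are related to the taut string (Mammen and van de Geer, 1997). We also use Skorokhod's reflection, Poisson comparison for monotone events (cf. Mitzenmacher and Upfal, 2005, Chapter 5), and the exponential weight familiar from Volterra equations.

Section 2 derives the rates for the sampling density (Theorem 1) and for the distribution function (Theorem 6). The two lemmas are proved in Section 3.

## 2 Global Rates of Convergence

Throughout, the density $g$ is bounded, nonincreasing and right-continuous on $[0,\infty)$, and vanishes outside $[0,S_g]$ with $S_g<\infty$. The function $F_0$ is any distribution function on $[0,\infty)$ with $F_0(S_0)=1$, where $S_0<\infty$. For a distribution function $F$ on $[0,\infty)$ put
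$$h_F(z)=\int_{[0,z]}g(z-x)\,dF(x),$$
so that $0\le h_F\le g(0)$. The observations have density $h_0=h_{F_0}$, and $\mathbb H_n$ denotes their empirical measure. Let $\hat F_n$ be any measurable choice of maximizer of $\int\log h_F\,d\mathbb H_n$ over all distribution functions on $[0,\infty)$, and write $\hat h_n=h_{\hat F_n}$.

If $F$ has positive likelihood, deleting any mass to the right of $\max_i Z_i$ and renormalizing strictly increases the likelihood. Moving each remaining point $x$ to the smallest observation $\ge x$ does not decrease it. Hence a maximizer exists, by compactness of the simplex, and almost surely every maximizer satisfies $\hat F_n(S_0+S_g)=1$. In particular, $\hat h_n$, $h_0$ and $\hat F_n-F_0$ vanish outside $[0,T]$, where
$$T=S_0+2S_g .$$

Integrals without a stated measure are Lebesgue integrals over $[0,T]$. We write $\|\cdot\|$ for the Lebesgue $L_2$-norm and $d_H(h_1,h_2)=2^{-1/2}\|\sqrt{h_1}-\sqrt{h_2}\|$ for the Hellinger distance. Finally, $V(u)$ denotes $|u(0)|$ plus the total variation of $u$ on $[0,T]$.

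**Theorem 1** *Under the assumptions above there is a constant $C$, depending only on $g$ and $S_0$, such that for all $n\ge1$*
$$E\,d_H^2(\hat h_n,h_0)\le Cn^{-2/3}\qquad\text{and}\qquad E\|\hat h_n-h_0\|^2\le Cn^{-2/3}.$$

**Remark 2** By Markov's inequality, Theorems 1 and 6 imply the $O_p(n^{-1/3})$ statements in Theorems 1 and 5 of Donauer et al. (2009). We do not need their assumptions that $g$ is absolutely continuous, that $F_0$ has a density satisfying positivity conditions, or that the support of $\hat F_n$ stays away from $S_0+S_g$.

The first lemma contains what we need to know about the shape of the sampling densities.

**Lemma 3** *There is a constant $V_0$, depending only on $g$ and $T$, such that $V(\sqrt{h_F})\le V_0$ for every distribution function $F$ on $[0,\infty)$.*

The second controls the sampling error. Define on $[0,T]$
$$\delta=n^{-1/3},\qquad q=\sqrt{h_0+\delta^2},\qquad d\nu=\frac{d\mathbb H_n-h_0\,dz}{q}.$$

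**Lemma 4** *There are a universal constant $C_0$ and a random function $R\ge0$ on $[0,T]$ with $E\|R\|^2\le C_0T\delta^2$ such that, almost surely, every function $u$ of bounded variation satisfies*
$$\int u\,d\nu\le 12\,\delta^2\,V(u)+\int|u|R. \tag{1}$$

**PROOF.** (Theorem 1) Let $u=\hat h_n^{1/2}-q$. The map $t\mapsto\sqrt{t^2+\delta^2}$ is 1-Lipschitz and $\delta\le1$, so Lemma 3 gives $V(u)\le2V_0+1$.

Almost surely $h_0(Z_i)>0$ for all $i$. At these points $\hat h_n/h_0=(1+u/q)^2(1+\delta^2/h_0)$. The definition of the MLE and the inequality $\log(1+t)\le t$ therefore yield
$$0\le\int\log\frac{\hat h_n}{h_0}\,d\mathbb H_n\le2\int u\,d\nu+2\int\frac{uh_0}{q}+\delta^2\int\frac{d\mathbb H_n}{h_0}. \tag{2}$$
Since $u/q\ge-1$, we have pointwise
$$\frac{2uh_0}{q}=2uq-2\delta^2\frac uq\le2uq+2\delta^2=\hat h_n-h_0-u^2+\delta^2 .$$
Both densities integrate to one over $[0,T]$, so the middle term on the right of (2) is at most $T\delta^2-\|u\|^2$. To the first term we apply (1) and $2|u|R\le u^2/2+2R^2$. This gives
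$$\tfrac12\|u\|^2\le 2\|R\|^2+\delta^2\Big\{24(2V_0+1)+T+\int\frac{d\mathbb H_n}{h_0}\Big\}.$$
The last integral has expectation $\int 1_{\{h_0>0\}}\le T$. Hence $E\|u\|^2$ is at most $\delta^2$ times a constant depending only on $g$ and $S_0$. Both assertions follow, because
$$|\hat h_n^{1/2}-h_0^{1/2}|\le|u|+\delta\qquad\text{and}\qquad|\hat h_n-h_0|\le2\sqrt{g(0)}\,|\hat h_n^{1/2}-h_0^{1/2}|.\qquad\square$$

**Remark 5** If one accepts the two textbook results also used by Donauer et al. (2009), the rate follows from Lemma 3 alone. Indeed, $(h_F+h_0)/2=h_{(F+F_0)/2}$, so all functions $\sqrt{(h_F+h_0)/2}$ lie in $\{u:V(u)\le V_0\}$. Their $\varepsilon$-entropy with bracketing in $L_2[0,T]$ is therefore at most $A/\varepsilon$ for some constant $A$ (van de Geer, 2000, (2.6)). For an MLE under this entropy bound, Theorem 7.4 of that book gives constants $c,M$ such that $P(d_H(\hat h_n,h_0)>\varepsilon)\le c\exp(-n\varepsilon^2/c^2)$ for $\varepsilon\ge Mn^{-1/3}$. The proof above uses neither result.

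It remains to pass from the sampling density to the distribution function.

**Theorem 6** *Under the assumptions of Theorem 1, $E\|\hat F_n-F_0\|^2\le C'n^{-2/3}$ for all $n\ge1$, where $C'$ depends only on $g$ and $S_0$.*

**PROOF.** Let $\kappa$ be the measure on $(0,\infty)$ given by $\kappa((0,y])=g(0)-g(y)$. Its total mass is $g(0)>0$. With $F=0$ on $(-\infty,0)$, Fubini's theorem gives $h_F(z)=g(0)F(z)-\int F(z-y)\,d\kappa(y)$. Thus $w(z)=e^{-z}(\hat F_n-F_0)(z)$ satisfies
$$e^{-z}(\hat h_n-h_0)(z)=g(0)w(z)-\int e^{-y}w(z-y)\,d\kappa(y),\qquad z\in\mathbb R .$$
Put $\gamma=g(0)-\int e^{-y}d\kappa(y)$, which is strictly positive. Minkowski's inequality in $L_2(\mathbb R)$ shows that the right side has norm at least $\gamma\|w\|$. Hence
$$\|\hat h_n-h_0\|\ge\gamma\|w\|\ge\gamma e^{-T}\|\hat F_n-F_0\|,$$
and Theorem 1 applies. $\square$

## 3 Proofs of the Lemmas

**PROOF.** (Lemma 3) Choose $a>0$ with $g(a)>0$, and put $K=g(0)/\sqrt{g(a)}$ and $h=h_F$. On an interval $[b,b+a]$ with $b\ge0$, let $m(z)=F(z)-F(b)$. Since $g$ is nonincreasing on $[0,\infty)$, we have for $z$ and $s<t$ in this interval
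$$h(z)\ge g(a)\,m(z),\qquad h(t)-h(s)\le g(0)\{m(t)-m(s)\}.$$
If $h(t)>h(s)$, it follows that $m(t)>m(s)$ and
$$\sqrt{h(t)}-\sqrt{h(s)}=\frac{h(t)-h(s)}{\sqrt{h(t)}+\sqrt{h(s)}}\le K\Big\{\sqrt{m(t)}-\sqrt{m(s)}\Big\}.$$
The function $\sqrt m$ is nondecreasing with values in $[0,1]$. So the positive variation of $\sqrt h$ is at most $K$ on $[b,b+a]$, and at most $K\lceil T/a\rceil$ on $[0,T]$. Because $\sqrt h\ge0$, its negative variation exceeds its positive variation by at most $\sqrt{h(0)}\le\sqrt{g(0)}$. We can therefore take $V_0=2\sqrt{g(0)}+2K\lceil T/a\rceil$. $\square$

**PROOF.** (Lemma 4) Let $B(z)=\nu([0,z])$, so that $B(0)=0$ almost surely, and define
$$R(x)=\sup_{y\in[0,T],\,y\ne x}\frac{\big(|B(y)-B(x)|-3\delta^2\big)_+}{|y-x|}.$$
By right-continuity, $y$ may be restricted, here and in the events below, to the rationals and $T$. In particular $R$ is jointly measurable.

*The size of $R$.* Fix $x$ and $\lambda\ge e$, and write $I_y=(x\wedge y,\,x\vee y]$. Extend the sample to an infinite iid sequence, and let $\nu_k$ be $\nu$ with $\mathbb H_n$ replaced by the measure with mass $1/n$ at each of $Z_1,\dots,Z_k$. Fix a sign $\sigma=\pm1$ and one side of $x$, and consider
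$$A_k=\big\{\sigma\nu_k(I_y)>3\delta^2+\lambda\delta|y-x|\ \text{ for some $y$ on that side}\big\}.$$
The event $\{R(x)>\lambda\delta\}$ is the union of the four events $A_n$ obtained in this way.

Let $N$ be Poisson with mean $n$, independent of the sequence. The probabilities $P(N\ge n)$ and $P(N\le n)$ are positive and tend to $1/2$, so both are at least a universal constant $c_0>0$. The events $A_k$ increase with $k$ if $\sigma=1$ and decrease if $\sigma=-1$. In either case $P(A_N)\ge c_0P(A_n)$.

The points $Z_1,\dots,Z_N$ form a Poisson process with intensity $nh_0$. Put $\theta=\sigma(\delta/q)\log\lambda$. By independence of increments,
$$M_y=\exp\Big\{\sum_{i\le N}\theta(Z_i)1_{I_y}(Z_i)-n\int_{I_y}(e^\theta-1)h_0\Big\}$$
is a positive martingale with mean one as $y$ moves away from $x$. Since $\delta/q\le1$, the exponential series gives $e^\theta-1-\theta\le\lambda\delta^2/q^2$. Using $h_0\le q^2$ and $n=\delta^{-3}$, we get
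$$\log M_y=n\delta\,\sigma\nu_N(I_y)\log\lambda-n\int_{I_y}(e^\theta-1-\theta)h_0\ \ge\ \frac{\sigma\nu_N(I_y)\log\lambda-\lambda\delta|y-x|}{\delta^2}.$$
As $\log\lambda\ge1$, the event $A_N$ forces $\sup_yM_y>\lambda^3$. By the maximal inequality for positive martingales, this has probability at most $\lambda^{-3}$. Thus
$$P\big(R(x)>\lambda\delta\big)\le4c_0^{-1}\lambda^{-3},\qquad\lambda\ge e .$$
Integrating this tail bound gives $ER(x)^2\le C_0\delta^2$ with $C_0$ universal, and hence $E\|R\|^2\le C_0T\delta^2$. In particular $R$ is almost surely integrable.

*Inequality (1).* For $y<x<z$, the definition of $R$ gives $B(z)-B(y)\le6\delta^2+(z-y)R(x)$. Averaging over $x\in(y,z)$ shows that $D(z)=B(z)-\int_0^zR$ satisfies $D(z)-D(y)\le6\delta^2$. Therefore
$$W(z)=D(z)-\inf_{0\le y\le z}D(y)$$
takes values in $[0,6\delta^2]$, and the signed measure $dW$ gives every interval a mass of modulus at most $6\delta^2$. Moreover $dD\le dW$, because the infimum is nonincreasing in $z$.

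Let $f\ge0$ have bounded variation. Write $f=f_1-f_2$ with $f_1,f_2$ nonnegative and nondecreasing and $f_1(T)+f_2(T)=V(f)$. Each $f_j=\int_0^{f_j(T)}1_{\{f_j>t\}}\,dt$ is a mixture of indicators of intervals, so
$$\int f\,d\nu-\int fR=\int f\,dD\le\int f\,dW\le6\delta^2V(f).$$
The same bound holds with $-\nu$ in place of $\nu$, since this leaves $R$ unchanged. Apply it to $\nu$ with $f=u_+$ and to $-\nu$ with $f=u_-$. Adding the two bounds and using $V(u_\pm)\le V(u)$ gives (1). $\square$
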